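# Solving Bernoulli Rank-Four Bandits Is NP-Hard, Even Approximately

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a *stochastic low-rank bandit*, a learner samples the entries of an $n\times n$ matrix of rank at most $r$ and competes with the largest one. For $r=1$, the optimal coefficient of $\ln T$ in the regret has a closed form, and Trinh et al. (2019) proved that a simple algorithm attains it. We prove that for every fixed $r\ge4$ and $\theta>0$, this coefficient is NP-hard to approximate within a factor $n^{1-\theta}$. The exponent is sharp, because Thompson Sampling, which ignores the rank, is always within a factor $n+1$ of optimal. The difficulty also affects the regret itself. On an explicit family of instances, a learner with unbounded computation improves on the unstructured rate by a factor $n^{1-\theta}$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time no-regret learner guarantees more than a constant-factor improvement on this family at polynomial horizons.

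## 1. Introduction

We study *Bernoulli low-rank bandits*, the extension to higher rank of the model of Katariya et al. (2017a,b). Think of a newsletter that combines one headline with one picture. If the two act independently on the reader, the click rates form a matrix of rank one. If the readership mixes $r$ groups with different tastes, the matrix is a sum of $r$ such terms. The sender would like to use this structure to avoid testing every combination.

Formally, let $\Theta_r$ be the set of matrices in $[0,1]^{n\times n}$ of rank at most $r$, with $n\ge2$. In round $t$ the learner selects an entry $e(t)$ of an unknown $\mu\in\Theta_r$ and receives an independent Bernoulli reward with mean $\mu_{e(t)}$. Write $\mu_\star=\max_e\mu_e$ and $\Delta_e=\mu_\star-\mu_e$, and let $N_e(T)$ count the selections of $e$ in $T$ rounds. The regret of an algorithm $\mathcal A$ is
$$R_\mu(T,\mathcal A)=\sum_e\Delta_e\,\mathbb E_\mu[N_e(T)].$$
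Let $\Theta_r^\star$ consist of the $\mu\in\Theta_r$ that have a unique best entry $e_\star=(i_\star,j_\star)$ and $\mu_\star<1$.

An algorithm is *uniformly efficient* if its regret is $o(T^\alpha)$ for all $\alpha>0$ and all $\mu\in\Theta_r$. Such an algorithm must tell $\mu$ apart from every matrix in
$$\mathrm{Alt}_r(\mu)=\{\lambda\in\Theta_r:\ \lambda_{e_\star}=\mu_\star<\max_e\lambda_e\}.$$
This yields the following bound, where $\mathrm{kl}$ is the Bernoulli relative entropy.

**Proposition 1** (Graves and Lai, 1997; Combes et al., 2017). *If $\mathcal A$ is uniformly efficient and $\mu\in\Theta_r^\star$, then $\liminf_T R_\mu(T,\mathcal A)/\ln T\ge C_r(\mu)$, where*
$$C_r(\mu)=\inf\Big\{\sum_e\eta_e\Delta_e\ :\ \eta\ge0,\ \ \sum_e\eta_e\,\mathrm{kl}(\mu_e,\lambda_e)\ge1\ \text{ for all }\lambda\in\mathrm{Alt}_r(\mu)\Big\}.\tag{1}$$

Without the rank constraint, (1) becomes the constant of Lai and Robbins (1985),
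$$L(\mu)=\sum_{e\ne e_\star}\frac{\Delta_e}{\mathrm{kl}(\mu_e,\mu_\star)},$$
which Thompson Sampling attains (Kaufmann et al., 2012).

For $r=1$, the lower bound of Katariya et al. keeps only the terms of this sum that lie in the best row or the best column. Trinh et al. (2019) observed that a rank-one matrix with one positive factor is unimodal, and proved that Unimodal Thompson Sampling matches this bound. Rank one is therefore solved by an explicit formula and a fast algorithm. Can the same be done at higher rank, at least up to a factor depending only on $r$?

**Contributions.** We show that the answer is negative from rank four on, under standard complexity assumptions. We first observe that $L(\mu)/(n+1)\le C_r(\mu)\le L(\mu)$ on every instance. Our main result, Theorem 5, implies that the two ends of this range are NP-hard to distinguish. It is hard to decide whether the rank constraint saves a factor $n^{1-\theta}$ or only a constant. Hence no asymptotic regret guarantee computable in polynomial time has a substantially better worst-case ratio to $C_r$ than the guarantee that ignores the rank.

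An algorithm could conceivably have small regret without computing (1). Theorem 7 excludes this at polynomial horizons, even if the learner is given a correct guess of the whole matrix. It also shows that the obstacle is computational, since a slow algorithm does achieve small regret on the same instances. Ranks two and three remain open.

**Outline.** Section 2 explains how a Boolean formula can be placed in a low-rank bandit. Section 3 builds the instances and proves the two theorems from two lemmas, whose proofs are in the appendices. Section 4 discusses earlier work.

## 2. Satisfiability, a particular case of Low-Rank Exploration

Hardness may be unexpected in this model. There are only $n^2$ arms, and the learner may sample any of them, so there is no adversarial pattern of missing entries.

Such a pattern is created by the regret instead. Estimating $\mu_e$ to accuracy $\delta$ costs about $\Delta_e/\delta^2$, so entries with tiny gaps can be measured far more accurately than the others. Our matrices are sums of two terms. The first has rank $r-1$ and decides which gaps are tiny. The second is a faint rank-one term, which the learner can afford to observe only where the gaps are tiny. These observations impose equations on the rank-one term, and the equations encode a formula.

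### 2.1 What the rank can save

**Proposition 2.** *For every $r\ge1$ and $\mu\in\Theta_r^\star$, we have $L(\mu)/(n+1)\le C_r(\mu)\le L(\mu)$.*

**Proof.** Every alternative has an entry above $\mu_\star$, so $\eta_e=1/\mathrm{kl}(\mu_e,\mu_\star)$ for $e\neq e_\star$ is feasible in (1). This gives the upper bound.

Let $\psi(s)=(\mu_\star-s)/\mathrm{kl}(s,\mu_\star)$. It is nondecreasing on $[0,\mu_\star)$ because $\mathrm{kl}(\cdot,\mu_\star)$ is convex. Fix a feasible $\eta$, a row $i\ne i_\star$ with largest entry $s$, and $s'\in(\mu_\star,1)$. If $s>0$, multiply row $i$ by $s'/s$. If $s=0$, replace it by $s'/\mu_\star$ times row $i_\star$.

The result is an alternative $\lambda$ that differs from $\mu$ only in row $i$. By joint convexity, $\mathrm{kl}(cs,cs')\le\mathrm{kl}(s,s')$ for $c\in[0,1]$, so $\mathrm{kl}(\mu_{ij},\lambda_{ij})\le\mathrm{kl}(s,s')$ for all $j$. Letting $s'\downarrow\mu_\star$ gives
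$$\sum_j\eta_{ij}\Delta_{ij}\ \ge\ \psi(s)=\max_j\psi(\mu_{ij}).$$
Hence $nC_r(\mu)\ge\sum_{i\ne i_\star}\sum_j\psi(\mu_{ij})$. The same argument on columns gives $C_r(\mu)\ge\sum_{j\ne j_\star}\psi(\mu_{i_\star j})$. Add the two inequalities. ∎

### 2.2 Formulas are linear systems in $t$ and $1/t$

We reduce from Positive 1-in-3 SAT, which is NP-complete (Schaefer, 1978; Garey and Johnson, 1979). A formula $\varphi$ is a list of triples of Boolean variables. It is *satisfiable* if some assignment makes exactly one variable of each triple true. Its size $m$ is the larger of its numbers of variables and triples.

Set $Q=2m+1$ and $P=4m+6$. Call $t=(t_0,\dots,t_{P-1})$ *paired* if its coordinates are nonzero, $t_0=1$, and $t_{2v}=t_{2v+1}$ for all $v$. Write $t^{-1}$ for the coordinatewise inverse.

**Lemma 3.** *From $\varphi$ one can compute in polynomial time integer matrices $A,B$, with rows $1,\dots,Q$ and columns $0,\dots,P-1$, with the following properties.*

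*(a) Each row has $\ell_1$-norm at most $6$. The odd columns of $A$ and the even columns of $B$ vanish. Moreover, $A\mathbf 1=0$ and $B\mathbf 1=(0,\dots,0,1)^\top$.*

*(b) If $\varphi$ is satisfiable, some paired $t\in\{\frac12,1,2\}^P$ has $At=0$ and $Bt^{-1}=0$.*

*(c) Suppose $\varphi$ is unsatisfiable and $t$ is paired, with $|(At)_q|\le0.01$ for all $q$ and $|(Bt^{-1})_q|\le0.01$ for all $q<Q$. Then $(Bt^{-1})_Q\ge\frac12$.*

**Proof.** Let $z_1,\dots,z_m$ be the variables, and add one more, $z_0$. A paired vector has $2m+3$ pairs. Name their values $t_0$ and $\xi_v,\xi_v'$ for $0\le v\le m$.

The rows of $A$ are the forms
$$\xi_v+2\xi'_v-3t_0\quad(0\le v\le m),\qquad \xi_u+\xi_v+\xi_w-\xi_0-2t_0\quad(\{u,v,w\}\in\varphi),$$
followed by zero rows. The rows of $B$ are the forms $2/\xi_v+1/\xi'_v-3/t_0$, then zero rows, and finally $2/\xi_0-1/t_0$ in row $Q$. We place each coefficient of $A$ on the even member of its pair, and each coefficient of $B$ on the odd member. This gives (a).

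For (b), take a satisfying assignment and set $z_0=1$, $\xi_v=1+z_v$ and $\xi'_v=1/\xi_v$.

For (c), put $s=\xi_v$ and $s'=2\xi_v'$. Both $s+s'$ and $2(s+s')/(ss')$ lie in $[2.99,3.01]$. Thus $|ss'-2|\le0.02$ and $0<s\le3.01$, which gives
$$|(s-1)(s-2)|=|s(s+s'-3)+2-ss'|\le0.06.$$
One of the two factors has modulus at least $\frac12$, so $|\xi_v-1-z_v|\le0.12$ for some $z_v\in\{0,1\}$. For each triple, the integer $z_u+z_v+z_w-z_0$ then has modulus at most $0.49$, so it is zero. Since $\varphi$ is unsatisfiable, $z_0=0$. Therefore $(Bt^{-1})_Q\ge2/1.12-1\ge\frac12$. ∎

### 2.3 A polyhedron made of rings

The tiny gaps will be the incidences between vertices $a_{k\ell}$ and faces $b_{k\ell}$ of a grid on the sphere. We call $k\in\{0,\dots,4Q\}$ the *latitude* and $\ell\in\{0,\dots,P-1\}$ the *longitude*. Longitudes are taken modulo $P$. Each unknown will be transported along a meridian, and each equation will come from going once around a ring.

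Define
$$w(s)=\frac{(2s,\,1-s^2)}{1+s^2},\qquad w'(s',s'')=\frac{(s'+s'',\,1-s's'')}{1+s's''}.$$
Let $s_\ell=\ell-P/2$ for $0\le \ell<P$, with $s_P=s_0$. Let $u_k=\frac1{10r}\big(1+\frac k{4Q+1}\big)$ for $0\le k\le 4Q+1$. Set $(R_k,Z_k)=w(u_k)$ and $(R'_k,Z'_k)=w'(u_k,u_{k+1})$, and define in $\mathbb R^3$
$$a_{k\ell}=\big(R_k\,w(s_\ell),\,Z_k\big),\qquad b_{k\ell}=\big(R'_k\,w'(s_\ell,s_{\ell+1}),\,Z'_k\big).$$
For $r\ge4$, the sequences $Z_k$ and $Z'_k$ are strictly decreasing and lie in $[0.99,1]$. The sequences $R_k$ and $R_k'$ lie in $(0,0.4/r]$, and their consecutive ratios are at most $2$.

**Lemma 4.** *We have $0.9\le\langle a_{k\ell},b_{k'\ell'}\rangle\le1$, with value $1$ exactly when $k\in\{k',k'+1\}$ and $\ell\in\{\ell',\ell'+1\}$. Both $(a_{00},a_{01},a_{02})$ and $(b_{00},b_{01},b_{02})$ are bases of $\mathbb R^3$.*

**Proof.** Expanding the definitions gives
$$1-\langle w(s),w'(s',s'')\rangle=\frac{2(s-s')(s-s'')}{(1+s^2)(1+s's'')}.\tag{2}$$
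Write $w_\ell=w(s_\ell)$ and $w'_\ell=w'(s_\ell,s_{\ell+1})$. Then
$$1-\langle a_{k\ell},b_{k'\ell'}\rangle=\big[1-R_kR'_{k'}-Z_kZ'_{k'}\big]+R_kR'_{k'}\big[1-\langle w_\ell,w'_{\ell'}\rangle\big].$$
By (2), the first bracket is nonnegative and vanishes exactly when $k\in\{k',k'+1\}$. The second behaves in the same way in $\ell$. This includes $\ell'=P-1$, where the numerator in (2) is nonpositive and the denominator is negative.

Next, $\|w_\ell\|=1$ and $\|w'_\ell\|^2=1+(s_\ell-s_{\ell+1})^2/(1+s_\ell s_{\ell+1})^2\le2$, since $P\ge10$. So every inner product is at least $0.99^2-0.01\sqrt2\ge0.9$.

The points $w_0,w_1,w_2$ are distinct and lie on a circle, so they are not collinear. The distinct points $w'_0,w'_1$ lie on the line $\langle w_1,\cdot\rangle=1$, and $w'_2$ does not. This gives the two bases. ∎

## 3. Analysis of the Hard Instances

Fix $r\ge4$ and $\theta\in(0,1)$. Throughout, $m$ is larger than a constant, and all implicit constants depend only on $r$ and $\theta$ unless stated otherwise.

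### 3.1 The bandit associated with a formula

Each row $i$ receives a vector $a_i\in\mathbb R^{r-1}$ and a *hidden value* $x_i^t$, which depends on a paired vector $t$. Each column $j$ likewise receives $b_j$ and $y_j^t$. Vectors of $\mathbb R^3$ are extended by zeros. In the tables, $1\le q\le Q$, and all longitudes occur unless excluded.

| Row | Range | Vector | Hidden value $x^t$ |
|---|---|---|---|
| vertex $V_{k\ell}$ | $0\le k\le4Q$ | $a_{k\ell}$ | $\sum_{0\le\ell'<\ell}A_{q\ell'}t_{\ell'}$ if $k=2q-1$, otherwise $0$ |
| midpoint $\bar V_{k\ell}$ | $0\le k\le2Q$ | $\frac12(a_{k\ell}+a_{k,\ell+1})$ | $\frac12\big(x^t(V_{k\ell})+x^t(V_{k,\ell+1})\big)+t_\ell$ |
| twin $\tilde V_{k\ell}$ | $2Q<k\le4Q$, except $(4Q,0)$ | $a_{k\ell}$ | $t_\ell$ |

| Column | Range | Vector | Hidden value $y^t$ |
|---|---|---|---|
| face $F_{k\ell}$ | $0\le k\le4Q$ | $b_{k\ell}$ | $\sum_{0\le\ell'\le\ell}B_{q\ell'}/t_{\ell'}$ if $k=2Q+2q$, otherwise $0$ |
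| midpoint $\bar F_{k\ell}$ | $2Q<k<4Q$, except $(4Q-1,0)$ | $\frac12(b_{k,\ell-1}+b_{k\ell})$ | $\frac12\big(y^t(F_{k,\ell-1})+y^t(F_{k\ell})\big)+1/t_\ell$ |
| twin $\tilde F_{k\ell}$ | $0\le k<2Q$, or $k=2Q$ with $\ell$ even | $b_{k\ell}$ | $1/t_\ell$ |

For $s=4,\dots,r-1$, add a *padding* row and a padding column with hidden value $0$. Their vectors are $\frac34a_{00}$ and $\frac34b_{00}$, with coordinate $s$ set to $1/(2r)$. There is no padding when $r=4$.

The rows and columns defined so far form the *core*. The *anchors* are $V_{00},V_{01},V_{02}$, $F_{00},F_{01},F_{02}$, and the padding rows and columns. Let $G_{ij}=\langle a_i,b_j\rangle$. By Lemma 4, $G_{ij}\in[\frac9{16},1]$, and the $(r-1)\times(r-1)$ anchor submatrix $G_0$ is invertible.

Call $(i,j)$ a *contact* if $G_{ij}=1$. Lemma 4 determines all contacts. A midpoint is in contact with exactly the rows or columns in contact with both its endpoints, and padding rows and columns have no contacts.

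All coordinates are ratios of integers bounded by a polynomial in $m$. Hence there is a fixed power $h\ge m^2$ of $m$ such that:

- the core has at most $h$ rows and at most $h$ columns;
- $G_{ij}\le1-1/h$ whenever $(i,j)$ is not a contact;
- consecutive values of $Z_k$, and of $Z'_k$, differ by at least $1/h$;
- the entries of $G_0^{-1}$ have modulus at most $h$.

Set
$$n=h^{\lceil6/\theta\rceil},\qquad\sigma=n^{-6},\qquad\varepsilon=n^{-9}.$$
Let $i_\star=V_{4Q,0}$ and $j_\star=F_{4Q,0}$. They are in contact, and both have hidden value $0$ because $B_{Q0}=0$. Complete the matrix to size $n\times n$ by adding *copies* of row $i_\star$ and of column $j_\star$.

The *block* is the submatrix formed by $i_\star$, $j_\star$ and their copies. The *frame* is the set of entries lying in a core row or a core column. It has at most $2hn$ entries.

Finally, let $f_i$ equal $1$ for $i=i_\star$, $1-\varepsilon$ for copies, and $1-100\sigma$ for all other rows. Define $g_j$ in the same way for columns. With $x=x^{\mathbf 1}$ and $y=y^{\mathbf 1}$, the instance is
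$$\mu^\varphi_{ij}=\tfrac12f_ig_j\big(G_{ij}+\sigma x_iy_j\big).\tag{3}$$

This matrix has rank at most $r$. Since $|x_i|,|y_j|\le7$, its entries lie in $[\frac14,\frac12]$, its unique best entry is $e_\star=(i_\star,j_\star)$, and
$$\begin{aligned}
\varepsilon/2&\le\Delta_e\le\varepsilon&&\text{in the block, for }e\ne e_\star,\\
25\sigma&\le\Delta_e\le125\sigma&&\text{at the other contacts},\\
1/(4h)&\le\Delta_e\le1&&\text{elsewhere}.
\end{aligned}\tag{4}$$
The block has at least $n^2/4$ entries, so Lemma 10 gives $L(\mu^\varphi)=\Theta(n^2/\varepsilon)=\Theta(n^{11})$.

### 3.2 Inapproximability and regret gap

**Theorem 5.** *Fix $r\ge4$ and $\theta\in(0,1)$. The map $\varphi\mapsto\mu^\varphi\in\Theta_r^\star$ is computable in polynomial time, and there is $c>0$ such that*
$$\begin{aligned}
\varphi\text{ satisfiable}\ &\Longrightarrow\ C_r(\mu^\varphi)\ge c\,L(\mu^\varphi),\\
\varphi\text{ unsatisfiable}\ &\Longrightarrow\ C_r(\mu^\varphi)\le n^{\theta-1}L(\mu^\varphi).
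\end{aligned}$$

Applying the theorem with $\theta/2$ gives the following.

**Corollary 6.** *For every fixed $r\ge4$ and $\theta\in(0,1)$, it is NP-hard to approximate $C_r(\mu)$ within a factor $n^{1-\theta}$. This holds even for matrices with entries in $[\frac14,\frac12]$ and all nonzero gaps at least $n^{-9}/2$.*

Suppose a uniformly efficient algorithm comes with a guarantee $\limsup_TR_\mu(T)/\ln T\le U(\mu)$, where $U$ is computable in polynomial time. Proposition 1 gives $U\ge C_r$. Unless $\mathrm P=\mathrm{NP}$, the ratio $U/C_r$ therefore exceeds $n^{1-\theta}$ on some instances. The same applies to the cost of any feasible point of (1) found in polynomial time. By Proposition 2, the choice $U=L$ already has ratio at most $n+1$.

We now turn to arbitrary algorithms, which may know $n$ and $T$. An algorithm is *polynomial-time* if it plays $T$ rounds in time polynomial in $n$ and $T$. We call it *no-regret* if there are $K$ and $\kappa>0$ such that
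$$R_\lambda(T,\mathcal A)\le n^KT^{1-\kappa}\qquad\text{for all }n\ge2,\ T\ge1,\ \lambda\in\Theta_r.\tag{5}$$
This weak requirement excludes algorithms that simply commit to a guess.

**Theorem 7.** *Fix $r\ge4$ and $\theta\in(0,1)$.*

*(a) There is a no-regret algorithm $\mathcal A_\star$ such that, for every unsatisfiable $\varphi$ and every $T\ge n$,*
$$R_{\mu^\varphi}(T,\mathcal A_\star)\le n^{\theta-1}L(\mu^\varphi)\ln T.$$

*(b) Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and let $\mathcal A$ be a polynomial-time no-regret algorithm. There are $c>0$ and $p_0$ such that, for every integer $p\ge p_0$, infinitely many unsatisfiable $\varphi$ satisfy*
$$R_{\mu^\varphi}(T,\mathcal A)\ge c\,L(\mu^\varphi)\ln T\qquad\text{at }T=n^p.$$
*This remains true if $\mathcal A$ receives $\mu^\varphi$ as a guess, provided (5) also holds when the guess is wrong.*

Both theorems also hold when $\Theta_r$ is restricted to sums of $r$ *nonnegative* rank-one matrices, as in the example of Section 1. Indeed, the vectors $(a_i,\sqrt\sigma x_i)$ and $(b_j,\sqrt\sigma y_j)$ of $\mathbb R^r$ make an angle of tangent at most $1/r$ with the third axis. So do their modifications in Appendix B. A rotation sending that axis to $\mathbf 1/\sqrt r$ makes all their coordinates positive. Thus every matrix used in the lower bounds belongs to the smaller class, and the upper bounds are inherited from the larger one.

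### 3.3 Proof of Theorem 5

Write $\mu=\mu^\varphi$. If $\varphi$ is satisfiable, each entry outside the frame can be raised above $\mu_\star$ with almost no visible effect elsewhere. The following lemma, proved in Appendix B, records the consequence.

**Lemma 8.** *If $\varphi$ is satisfiable, there is a finite nonempty family $\mathcal F\subset\mathrm{Alt}_r(\mu)$, each member of which has an entry at least $\mu_\star+\varepsilon$, such that for every entry $e$,*
$$\frac1{|\mathcal F|}\sum_{\lambda\in\mathcal F}\mathrm{kl}(\mu_e,\lambda_e)=O\Big(\frac{\varepsilon}{n^2}\Big)\,\Delta_e.$$

Averaging the constraints of (1) over $\mathcal F$ gives $C_r(\mu)=\Omega(n^2/\varepsilon)$. This is the first claim of the theorem.

If $\varphi$ is unsatisfiable, it suffices to measure the frame. For a frame entry $e$, define the tolerance
$$\delta_e=\frac1{h^2}\times\begin{cases}\varepsilon&\text{in the block},\\ \sqrt{\varepsilon\sigma}&\text{at the other contacts},\\ \sqrt\varepsilon&\text{elsewhere}.\end{cases}$$
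The frame and the tolerances depend on $\varphi$ only through $m$. By (4),
$$\sum_{e\in\text{frame}}\frac{\Delta_e}{\delta_e^2}=O\Big(\frac{h^5n}{\varepsilon}\Big)=O\Big(\frac1h\Big)\,n^{\theta-1}L(\mu),\tag{6}$$
where the last step uses $h^6\le n^\theta$. The next lemma is proved in Appendix C.

**Lemma 9.** *Suppose $\varphi$ is unsatisfiable. Let $\lambda$ be a real matrix of rank at most $r$ with $|\lambda_e-\mu_e|\le\delta_e$ on the frame. Then $e_\star$ is the unique largest entry of $\lambda$.*

Take $\eta_e=1/(2\delta_e^2)$ on the frame and $\eta_e=0$ elsewhere. Suppose some $\lambda\in\mathrm{Alt}_r(\mu)$ violated the constraint in (1). Pinsker's inequality would give $|\lambda_e-\mu_e|<\delta_e$ on the frame, contradicting Lemma 9. So $\eta$ is feasible, and (6) proves the second claim. ∎

### 3.4 Proof of Theorem 7

**Part (a).** If $n$ is not one of the sizes produced in Section 3.1, $\mathcal A_\star$ runs UCB. Otherwise it proceeds as follows, stopping when round $T$ is reached.

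> **Algorithm 1.**
> 1. Select each frame entry $e$ exactly $\lceil2\delta_e^{-2}\ln(2n^2T)\rceil$ times. Let $\hat\mu_e$ be its empirical mean.
> 2. Decide whether $e_\star$ is the unique largest entry of every real matrix of rank at most $r$ that is within $\delta_e/2$ of $\hat\mu_e$ at each frame entry.
> 3. If so, select $e_\star$ in all remaining rounds. Otherwise run UCB on the $n^2$ arms.

Step 2 is the negation of an existential sentence over the reals, so it can be decided in polynomial space (Canny, 1988).

By Hoeffding's inequality, with probability at least $1-1/T$ every $\hat\mu_e$ is within $\delta_e/2$ of the true mean. On this event, the algorithm commits to $e_\star$ only if $e_\star$ is optimal. Step 1 lasts $n^{O(1)}\ln(2T)$ rounds, and UCB has regret $O(n\sqrt{T\ln T}+n^2)$ (Lattimore and Szepesvári, 2020, Chapter 7). Hence (5) holds with $\kappa=\frac13$.

Now let the true matrix be $\mu^\varphi$ with $\varphi$ unsatisfiable. On the same event, every matrix considered in Step 2 satisfies the hypothesis of Lemma 9, so the algorithm commits. For $T\ge n$ its regret is at most $1+O(\ln T)\sum_{e\in\text{frame}}\Delta_e/\delta_e^2$, and (6) concludes.

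**Part (b).** Let $p\ge p_0=\max\{21,\,2(K+9)/\kappa\}$ and $T=n^p$. We first show that there is $c'>0$, independent of $p$, such that every large satisfiable $\varphi$ has
$$R_{\mu^\varphi}(T,\mathcal A)\ge2c'n^{11}\ln T.\tag{7}$$

This is clear if the regret is at least $\varepsilon T/4$. Otherwise, (4) gives $\mathbb E_\mu[N_{e_\star}(T)]\ge T/2$. Take $\lambda\in\mathcal F$ from Lemma 8, and run $\mathcal A$ on $\lambda$ with the same guess, if it has one. Under $\lambda$, the entry $e_\star$ has gap at least $\varepsilon$, so (5) gives
$$\mathbb E_\lambda[N_{e_\star}(T)]/T\le n^{K+9}T^{-\kappa}\le T^{-\kappa/2}.$$
By Lemma 11,
$$\sum_e\mathbb E_\mu[N_e(T)]\,\mathrm{kl}(\mu_e,\lambda_e)\ \ge\ \frac\kappa4\ln T-\ln2\ \ge\ \frac\kappa8\ln T.$$
Averaging over $\mathcal F$ and using Lemma 8 proves (7).

Suppose now that all but finitely many unsatisfiable formulas had regret at most $c'n^{11}\ln T$. Given $\varphi$, build $\mu^\varphi$ and simulate $\mathcal A$ on it $O(T^2)$ times. In each run, $\sum_t\Delta_{e(t)}$ lies in $[0,T]$. By Hoeffding's inequality, the average over the runs is within $1$ of the regret with probability at least $0.9$.

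Comparing this average with $\frac32c'n^{11}\ln T$ decides Positive 1-in-3 SAT in randomized polynomial time, contrary to the assumption. Since $L(\mu^\varphi)=\Theta(n^{11})$, the claim follows. ∎

## 4. Related Work on Low-Rank Bandits

Katariya et al. (2017a,b) introduced rank-one bandits. Trinh et al. (2019) solved them by a reduction to the unimodal bandits of Combes and Proutiere (2014). They also noted that the generic algorithm OSSB (Combes et al., 2017) is not straightforward to implement under a rank constraint. Corollary 6 shows that, from rank four on, the optimization problem underlying OSSB is intractable even approximately.

Guarantees at higher rank involve further parameters of the matrix. Kveton et al. (2017) assume a hott topics structure and sample submatrices. Bayati et al. (2022) and Stojanovic et al. (2023) sample single entries and rely on low-rank estimation, and Jedra et al. (2024) treat a contextual version. These bounds are not compared with $C_r(\mu)$ on every instance, and our results do not contradict them. The matrices (3) are within $O(n^{-6})$ of rank $r-1$, so they are poorly conditioned.

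The Graves–Lai program can be solved efficiently for several other structures. Examples are many combinatorial semi-bandits (Cuvelier et al., 2021) and multimodal bandits on trees (Réveillard and Combes, 2025). The closest hardness result we know is due to Boone and Maillard (2025), who show that the regret lower bound for communicating Markov decision processes is hard to compute in general. Our results concern one fixed, standard bandit structure. They determine the exponent of its best approximation ratio and bound the regret of polynomial-time learners.

Matrix completion and weighted low-rank approximation are known to be hard (Peeters, 1996; Gillis and Glineur, 2011; Hardt et al., 2014). In those problems the observed entries or the weights are part of the input. In (1) the learner chooses the weights, and their prices come from the low-rank matrix itself, so those reductions do not apply directly.

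Three ingredients of our construction have precedents. Encoding arithmetic by additions and reciprocals is used by Abrahamsen et al. (2018). Encoding equations in the incidences of a polytope is the theme of the universality theorem of Richter-Gebert (1996). The products of tests in Appendix C are stresses in the rigidity theory of matrix completion (Singer and Cucuringu, 2010).

## 5. Conclusion

Under standard complexity assumptions, the efficient instance-optimal solution of rank-one bandits has no counterpart at rank four or more. The rank can reduce the regret by a factor of order $n$, but it is NP-hard to recognize when it does, and polynomial-time learners sometimes miss nearly all of this gain.

These are worst-case results. They leave room for efficient, nearly optimal algorithms on well-conditioned matrices. Theorem 7(b) also concerns polynomial horizons only: if $n$ is fixed and $T\to\infty$, any fixed computation eventually becomes affordable. The main open question is whether $C_2$ and $C_3$ can be computed, or approximated within a constant, in polynomial time.

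## Appendix A. Standard Results

**Lemma 10** (Pinsker and $\chi^2$ bounds). *For $s\in[0,1]$ and $s'\in(0,1)$,*
$$2(s-s')^2\le\mathrm{kl}(s,s')\le\frac{(s-s')^2}{s'(1-s')}.$$
*The left inequality also holds for $s'\in\{0,1\}$.*

**Lemma 11** (change of measure; Garivier et al., 2019). *For any algorithm, any Bernoulli instances $\mu,\lambda$, and any $[0,1]$-valued function $H$ of the first $T$ rounds,*
$$\sum_e\mathbb E_\mu[N_e(T)]\,\mathrm{kl}(\mu_e,\lambda_e)\ \ge\ \mathrm{kl}(\mathbb E_\mu H,\mathbb E_\lambda H)\ \ge\ \mathbb E_\mu[H]\ln\frac1{\mathbb E_\lambda H}-\ln2.$$

**Lemma 12** (Schur complement). *Let $\Lambda_0=\Lambda_{I_0J_0}$ be an invertible $s\times s$ submatrix of $\Lambda$. Then $\Lambda-\Lambda_{\cdot J_0}\Lambda_0^{-1}\Lambda_{I_0\cdot}$ has rank $\mathrm{rank}(\Lambda)-s$.*

## Appendix B. Proof of Lemma 8

Take $t$ from Lemma 3(b), so that $|x^t_i|,|y^t_j|\le14$. We first replace $(x,y)$ by $(x^t,y^t)$ without changing the matrix at any contact. We then raise one entry of the block.

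**The discrepancy at contacts.** Let $D_{ij}=x_i^ty_j^t-x_iy_j$. There are four kinds of contacts $(i,j)$.

1. *Neither is a twin.* Such a row has hidden value $0$ unless its latitude is at most $2Q$. Such a column has hidden value $0$ unless its latitude exceeds $2Q$. A column of latitude $k$ is in contact only with rows of latitudes $k$ and $k+1$. Hence $D_{ij}=0$.

2. *Both are twins.* Then $j=\tilde F_{2Q,2v}$ and $i=\tilde V_{2Q+1,\ell}$ with $\ell\in\{2v,2v+1\}$. Since $t$ is paired, $D_{ij}=t_\ell/t_{2v}-1=0$.

3. *Only $j=\tilde F_{k\ell}$ is a twin.* Then $i$ is one of $V_{k'\ell},V_{k',\ell+1},\bar V_{k'\ell}$ with $k'\in\{k,k+1\}$, and $D_{ij}=x_i^t/t_\ell-x_i$. We claim that, for fixed $j$, this depends only on $k'$. If $k'=2q-1$ with $1\le q\le Q$, then
$$x^t(V_{k',\ell+1})-x^t(V_{k'\ell})=A_{q\ell}t_\ell,\qquad x(V_{k',\ell+1})-x(V_{k'\ell})=A_{q\ell}.$$
For $\ell=P-1$, these identities use $At=0$ and $A\mathbf 1=0$. So the two vertices have equal discrepancies. At every other latitude, both vertices have discrepancy $0$. The discrepancy of the midpoint is their average plus $t_\ell/t_\ell-1=0$, which proves the claim.

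4. *Only $i=\tilde V_{k\ell}$ is a twin.* Then $j$ is one of $F_{k',\ell-1},F_{k'\ell},\bar F_{k'\ell}$ with $k'\in\{k-1,k\}$, where copies count as $F_{4Q,0}$. For fixed $i$, the discrepancy $D_{ij}=t_\ell y_j^t-y_j$ again depends only on $k'$. Indeed, at $k'=2Q+2q$ the increments of $y^t$ and $y$ between the two faces are $B_{q\ell}/t_\ell$ and $B_{q\ell}$. For $\ell=0$ this uses $(Bt^{-1})_q=(B\mathbf 1)_q=0$. The only exception would be $(q,\ell)=(Q,0)$, and the row $\tilde V_{4Q,0}$ was omitted. The other latitudes and the midpoint are handled as in case 3.

**Absorbing the discrepancy.** Let $\nu$ be the third basis vector of $\mathbb R^{r-1}$. Consider a twin column $j$ of latitude $k<2Q$. By case 3 and $|Z_k-Z_{k+1}|\ge1/h$, there are numbers $c_0,c_1=O(h)$ such that $D_{ij}=c_0+c_1\langle a_i,\nu\rangle$ for all rows $i$ in contact with $j$. Set
$$b'_j=b_j-\sigma(c_0b_j+c_1\nu).$$
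Then $\langle a_i,b_j'\rangle=1-\sigma D_{ij}$ for these rows.

Using case 4 and the numbers $Z'_k$, modify in the same way the vector of each twin row of latitude $k>2Q+1$. Leave all other vectors unchanged. The remaining twins, $\tilde F_{2Q,\ell}$ and $\tilde V_{2Q+1,\ell}$, have discrepancy $0$ at all their contacts. By case 2, no modified row is in contact with a modified column. Therefore
$$\langle a'_i,b'_j\rangle+\sigma x_i^ty_j^t=G_{ij}+\sigma x_iy_j\qquad\text{at every contact.}$$
At all other entries, the two sides differ by $O(h\sigma)$.

**Raising one entry.** Choose a copy $i$ of $i_\star$ and a copy $j$ of $j_\star$. Change $x_i^t$ from $0$ to $1$, and $y_j^t$ from $0$ to $5\varepsilon/\sigma$. Let $\lambda^{ij}$ be given by formula (3), with the vectors $a',b'$ and these hidden values. Its rank is at most $r$.

Since $\bar F_{4Q-1,0}$ was omitted, row $i$ is in contact only with
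$$F_{4Q-1,P-1},\quad F_{4Q-1,0},\quad F_{4Q,P-1},\quad F_{4Q,0},$$
and the copies of the last one. Before the change, all these columns have $y^t=0$. In particular, $y^t(F_{4Q,P-1})=(Bt^{-1})_Q=0$. So the only contacts that change are in column $j$, and they change by $O(\varepsilon)$. Inside the block only $(i,j)$ changes, because the other rows of the block have hidden value $0$. Its new value is
$$\tfrac12(1-\varepsilon)^2(1+5\varepsilon)\ge\tfrac12+\varepsilon.$$
Entries that are not contacts still differ from those of $\mu$ by $O(h\sigma)$. All entries lie in $[\frac15,\frac23]$, so $\lambda^{ij}\in\mathrm{Alt}_r(\mu)$.

**Conclusion.** Let $\mathcal F$ be the family of these matrices, of which there are at least $n^2/4$. By Lemma 10 and (4), the average of $\mathrm{kl}(\mu_e,\lambda_e)$ over $\mathcal F$ is:

- zero at $e_\star$, and $O(\varepsilon^2/n^2)=O(\varepsilon/n^2)\Delta_e$ in the rest of the block;
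- $O(\varepsilon^2)=O(\varepsilon^2/\sigma)\Delta_e$ at the other contacts;
- $O(h^2\sigma^2)=O(h^3\sigma^2)\Delta_e$ elsewhere.

Since $\varepsilon^2/\sigma=\sigma^2=\varepsilon/n^3$ and $h^3\le n$, each is $O(\varepsilon/n^2)\Delta_e$. ∎

## Appendix C. Proof of Lemma 9

For a frame entry $e\ne e_\star$, (4) gives $\delta_e+\delta_{e_\star}\le4\Delta_e/h^2<\Delta_e$. Hence $\lambda_e<\lambda_{e_\star}$. It remains to treat the entries whose row and column are both copies.

**Notation.** Set $\rho=n^{-3/2}$, so that
$$\varepsilon=\sigma\rho^2,\qquad\sqrt{\varepsilon\sigma}=\sigma\rho,\qquad\sqrt\varepsilon=\sigma/\rho,\qquad\rho h^2\le1.$$
Define $\Lambda$ and $W$ by
$$\Lambda_{ij}=\frac{2\lambda_{ij}}{f_ig_j}=G_{ij}+\sigma x_iy_j+W_{ij}.$$
The matrix $\Lambda$ has rank at most $r$. On the frame, $W_e=O(\delta_e)$ and $\Lambda_e-G_e=O(\sqrt\varepsilon/h^2)$.

A *row test* is a vector $\alpha\in\mathbb R^n$ with $\|\alpha\|_1\le6$ and $\sum_i\alpha_ia_i=0$. A *column test* $\beta$ is defined in the same way with the vectors $b_j$. Thus $\alpha^\top G=0$ and $G\beta=0$. We identify the name of a row or column with its indicator vector, and write $x(\alpha)=\sum_i\alpha_ix_i$, and similarly for other vectors. We say that $\alpha$ and $\beta$ *meet* if every entry of $\mathrm{supp}(\alpha)\times\mathrm{supp}(\beta)$ is a contact in the frame.

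**Extracting the rank-one term.** Let $I_0$ and $J_0$ be the anchor rows and columns, and $\Lambda_0=\Lambda_{I_0J_0}$. Since $\Lambda_0-G_0=O(\sqrt\varepsilon)$ and $h\sqrt\varepsilon\to0$, the matrix $\Lambda_0$ is invertible and its inverse has entries $O(h)$. By Lemma 12, there are $X,Y\in\mathbb R^n$ with
$$\Lambda-\Lambda_{\cdot J_0}\Lambda_0^{-1}\Lambda_{I_0\cdot}=\sigma XY^\top.$$

The anchor columns lie in the frame, so $\alpha^\top\Lambda_{\cdot J_0}=\alpha^\top(\Lambda-G)_{\cdot J_0}=O(\sqrt\varepsilon/h^2)$ for every row test. The same bound holds for $\Lambda_{I_0\cdot}\beta$. Hence all tests satisfy
$$\sigma X(\alpha)Y(\beta)=\sigma x(\alpha)y(\beta)+\alpha^\top W\beta+O(\varepsilon/h^3).\tag{8}$$
In particular,
$$X(\alpha)Y(\beta)=x(\alpha)y(\beta)+O(\rho/h^2)\qquad\text{if $\alpha$ and $\beta$ meet},\tag{9}$$
$$X(\alpha)Y(\beta)=O\big(1/(\rho h^2)\big)\qquad\text{if both are supported on the core}.\tag{10}$$

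**The meridians carry the unknowns.** For each midpoint and each twin, define a test:
$$\begin{aligned}
\bar\alpha_{k\ell}&=\bar V_{k\ell}-\tfrac12(V_{k\ell}+V_{k,\ell+1}),&\qquad\tilde\beta_{k\ell}&=\tilde F_{k\ell}-F_{k\ell},\\
\tilde\alpha_{k\ell}&=\tilde V_{k\ell}-V_{k\ell},&\qquad\bar\beta_{k\ell}&=\bar F_{k\ell}-\tfrac12(F_{k,\ell-1}+F_{k\ell}).
\end{aligned}$$
On each of these tests, $x$ or $y$ takes the value $1$.

By Lemma 4, consecutive tests meet along the chain
$$\bar\alpha_{0\ell},\ \tilde\beta_{0\ell},\ \bar\alpha_{1\ell},\ \dots,\ \tilde\beta_{2Q-1,\ell},\ \bar\alpha_{2Q,\ell}.$$
For $\ell=2v$, the chain continues with $\tilde\beta_{2Q,2v}$. It then forks into two branches, one for each $\ell'\in\{2v,2v+1\}$:
$$\tilde\alpha_{2Q+1,\ell'},\ \bar\beta_{2Q+1,\ell'},\ \tilde\alpha_{2Q+2,\ell'},\ \dots$$
These branches reach every twin row.

By (9), $X(\alpha)Y(\beta)=1+O(\rho)$ for consecutive tests. So the numbers $\tau_\ell=X(\bar\alpha_{2Q,\ell})$ are nonzero. Replacing $(X,Y)$ by $(X/\tau_0,\tau_0Y)$, we may assume $\tau_0=1$. Define a paired vector by $t_{2v}=t_{2v+1}=\tau_{2v}$. The chains have length $O(m)$ and $m\rho\to0$, so
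$$Y(\tilde\beta_{k\ell})=\frac{1+O(m\rho)}{\tau_\ell},\qquad X(\tilde\alpha_{k\ell})=\big(1+O(m\rho)\big)\,t_\ell.\tag{11}$$
Applying (10) to the pairs $(\bar\alpha_{2Q,\ell},\tilde\beta_{00})$ and $(\bar\alpha_{2Q,0},\tilde\beta_{0\ell})$ gives, for every $\ell$,
$$|\tau_\ell|+\frac1{|\tau_\ell|}=O\Big(\frac1{\rho h^2}\Big).\tag{12}$$

**The rings impose the equations.** For $1\le q\le Q$ and $k=2q-1$, let
$$\gamma_{q\ell}=(V_{k,\ell+1}-V_{k\ell})-\frac{R_k}{R_{k-1}}(V_{k-1,\ell+1}-V_{k-1,\ell}).$$
This is a row test, because $(a_{k,\ell+1}-a_{k\ell})/R_k$ does not depend on $k$. It has $x(\gamma_{q\ell})=A_{q\ell}$ and it meets $\tilde\beta_{k-1,\ell}$. By (9), (11) and (12),
$$X(\gamma_{q\ell})=\big(A_{q\ell}+O(m\rho)\big)\tau_\ell=A_{q\ell}t_\ell+O(m/h^2).$$
The second equality also uses $A_{q\ell}=0$ for odd $\ell$. The sum $\sum_\ell\gamma_{q\ell}$ telescopes to zero around the ring. Therefore
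$$(At)_q=O(m^2/h^2)\qquad\text{for all }q.\tag{13}$$

Similarly, for $k=2Q+2q$, define the column test
$$\gamma'_{q\ell}=(F_{k\ell}-F_{k,\ell-1})-\frac{R'_k}{R'_{k-1}}(F_{k-1,\ell}-F_{k-1,\ell-1}).$$
If $(q,\ell)\ne(Q,0)$, it has $y(\gamma'_{q\ell})=B_{q\ell}$ and it meets $\tilde\alpha_{k\ell}$. The same estimates give $Y(\gamma'_{q\ell})=B_{q\ell}/t_\ell+O(m/h^2)$. Since $\sum_\ell\gamma'_{q\ell}=0$ and $B_{Q0}=0$, we obtain
$$(Bt^{-1})_q=O(m^2/h^2)\quad(q<Q),\qquad Y(\gamma'_{Q0})=-(Bt^{-1})_Q+O(m^2/h^2).\tag{14}$$

The errors in (13) and (14) tend to zero because $h\ge m^2$. Since $\varphi$ is unsatisfiable, Lemma 3(c) applies to $t$ and gives
$$|Y(\gamma'_{Q0})|\ge\tfrac14.\tag{15}$$

**Conclusion.** Let $i$ and $j$ be copies of $i_\star$ and $j_\star$. Let $\alpha$ be the row test with coefficient $1$ at $i$ and $-1$ at $i_\star$. Let $\beta$ be the column test with coefficient $1$ at $j$ and $-1$ at $j_\star$. Then $x(\alpha)=y(\beta)=0$.

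The test $\alpha$ meets $\gamma'_{Q0}$, so (9) and (15) give $X(\alpha)=O(\rho/h^2)$. The test $\beta$ meets $\tilde\alpha_{4Q,1}$, and $t_1=1$, so (9) and (11) give $Y(\beta)=O(\rho/h^2)$. Substituting in (8) and using $\sigma\rho^2=\varepsilon$,
$$W_{ij}-W_{ij_\star}-W_{i_\star j}+W_{i_\star j_\star}=O(\varepsilon/h^3).$$
The last three terms on the left are at frame entries of the block, so each is $O(\varepsilon/h^2)$. Hence $W_{ij}=O(\varepsilon/h^2)$, and
$$\lambda_{e_\star}-\lambda_{ij}\ \ge\ \Delta_{ij}-O(\varepsilon/h^2)\ \ge\ \varepsilon/2-O(\varepsilon/h^2)\ >\ 0.$$
Thus $e_\star$ is the unique largest entry of $\lambda$. ∎
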